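\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\nt}{\mathord{\sim}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\title{Every Ordered Minimum Model Semantics for Negation is a Quotient of the Infinite-Valued Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rondogiannis and Wadge constructed a logic with uncountably many truth values in which
every normal logic program has a minimum model, and showed that this model collapses to the
well-founded one. We prove a converse. Take any meet-semilattice of truth values with a
greatest element and an order-reversing negation. Take any ordering of interpretations that
extends the pointwise ordering and is preserved by renaming atoms and by adding atoms on
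which the two interpretations agree. If every countable propositional program has a minimum
model, then a single homomorphism carries the infinite-valued model of each program to that
minimum model. Nothing is assumed about what programs ought to mean. We determine all the
quotients that arise. Those that tell success from failure on recursion-free programs yield
exactly the well-founded semantics. Each of them is the infinite-valued semantics itself, or
results from it by identifying two neighboring values of finite order, along with their
iterated negations. Finally, we consider arbitrary truth-functional logics. If the ordering
has the two invariance properties above, then a minimum model semantics for countable
programs that tells success from failure needs uncountably many truth values. If the ordering
is unrestricted, the least possible number of values is $\aleph_0$.
\end{abstract}

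\section{Introduction}

A definite logic program means its least model~\cite{vEK76}. This definition uses only a
logic, which says what the models are, and an ordering, which compares them without looking
at the program. Once negation-as-failure is admitted, classical logic no longer supports such
a definition. The well-founded semantics~\cite{vGRS91} and the stable model
semantics~\cite{GL88} were therefore defined by constructions on the clauses of the program.

Rondogiannis and Wadge~\cite{RW05} recovered the least model by changing the logic. They
introduced a false value $F_\alpha$ and a true value $T_\alpha$ for each countable ordinal
$\alpha$, a middle value $0$, a negation that moves every value one step towards the middle,
and a lexicographic ordering of interpretations. Every program $P$ then has a minimum model
$M_P$, and forgetting the ordinals gives the well-founded model. They drew two conclusions:
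that the well-founded model has a purely model-theoretic justification, and that a declarative
account of negation-as-failure calls for infinitely many truth values.

An existence theorem cannot by itself establish either conclusion. Their logic was designed
to reproduce the well-founded construction. Another logic might justify a rival semantics
equally well, or might do the same work with five truth values. In this paper we show that,
under general assumptions, neither happens.

Call a minimum model semantics {\em impartial} if its ordering is preserved by renaming atoms
and by adding atoms on which the two interpretations agree. Call it {\em ordered} if, in
addition, its truth values form a meet-semilattice with a greatest element, conjunction is
meet, $\leftarrow$ is $\geq$, negation reverses the order, and the ordering of interpretations
extends the pointwise one. Programs are countable and propositional, as in the technical
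development of~\cite{RW05}. Our results are the following:
\begin{itemize}
\item For every ordered minimum model semantics there is a homomorphism $h$, independent of
      the program, such that the minimum model of each program $P$ is $h\circ M_P$
      (Theorem~\ref{main}). Thus the truth values that are actually used form a chain, which
      is well-ordered from both ends towards a single middle value. The hypotheses mention no
      ordinals, fixpoints or intended models.

\item We classify the ordered semantics completely (Theorem~\ref{classification}). Call a
      semantics {\em faithful} if its truth values tell success from failure on recursion-free
      programs. Every faithful ordered semantics yields exactly the well-founded model of every
      program (Theorem~\ref{wfs}). Apart from the semantics of~\cite{RW05}, there is one such
      semantics for each equation $F_n=F_{n+1}$ or $T_n=T_{n+1}$ with $n$ finite, and there
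      are no others (Theorem~\ref{list}).

\item We determine how many truth values a faithful semantics needs when the truth tables are
      arbitrary. For impartial orderings the answer is $\aleph_1$, the number used
      in~\cite{RW05} (Theorem~\ref{uncountable}). For unrestricted orderings it is $\aleph_0$
      (Theorem~\ref{infinite}).
\end{itemize}

Section~\ref{problem} states the problem and reviews earlier work, and
Section~\ref{approach} explains the method informally. The definitions are given in
Section~\ref{definitions}. Section~\ref{properties} derives general properties of minimum
models, which are used in Section~\ref{construction} to construct $h$.
Section~\ref{classify} contains the classification, and Section~\ref{number} treats arbitrary
logics. Section~\ref{discussion} examines the hypotheses.

\section{The Problem of Uniqueness}\label{problem}

\subsection{The Problem}

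Consider the program:
\[
\begin{array}{lll}
 {\tt p} & \leftarrow & \nt{\tt q}\\
 {\tt q} & \leftarrow & \nt{\tt p}\\
 {\tt r} & \leftarrow & {\tt p}\\
 {\tt r} & \leftarrow & {\tt q}
\end{array}
\]
Its well-founded model leaves all three atoms undefined, although {\tt r} is true in both
stable models. One might hope to do better with a lattice of truth values, in which {\tt p}
and {\tt q} are undecided while their join is true. One might also hope to keep the
well-founded semantics and use fewer truth values. Both hopes concern the same question:
which logics and orderings give every program a minimum model, and what can those minimum
models be?

The difficulty is that an ordering of interpretations is a very unconstrained object. Raising
an atom lowers its negation, so an ordering may trade the value of one atom against the value
of another. A minimum model therefore has no evident reason to be a fixpoint of the immediate
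consequence operator. Nor is it evident that the value of an atom is determined by the
clauses on which the atom depends.

\subsection{The Existing Results}

The minimum model theorem of~\cite{RW05} has been extended to arbitrary formulas in clause
bodies~\cite{Lud11} and to higher-order programs~\cite{CER14}. \'Esik and
Rondogiannis~\cite{ER15} derived it from an abstract fixed point theorem for complete lattices
that carry an ordinal-indexed family of preorders, and \'Esik~\cite{Esik15} represented such
lattices as inverse limits. This is the work closest to ours. There the ordinal levels belong
to the hypotheses and least models are the conclusion. We argue in the other direction.

Dix~\cite{Dix95} studied postulates on the map from programs to their consequences, and showed
that the semantics he calls well-behaved extend the well-founded one. One of his postulates,
relevance, appears below as a lemma. Hitzler and Wendt~\cite{HW05} characterized the
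well-founded model by ordinal level mappings. Cabalar~\cite{Cab01} captured the three-valued
stable models of~\cite{Prz90} by a minimization in a finite-valued logic. That construction
selects a family of models rather than a least one, so it is consistent with our lower bounds.

Several familiar tools enter our proofs. We use a many-valued form of the reduct
of~\cite{GL88} (see~\cite{Fit02}), and we bound minimum models from both sides as in the
alternating fixpoint construction~\cite{vG93}. Programs with two copies of every atom have
been used to compute the well-founded model~\cite{KSS95}; we connect the copies differently,
and use them to obtain information about an unknown ordering. Our conditions on orderings are
similar in spirit to the anonymity, separability and Pareto conditions of social choice
theory~\cite{dAG77}.

\section{The Symmetry Approach}\label{approach}

The method can be seen on an example from~\cite{RW05}:
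\[
 {\tt works} \leftarrow \nt{\tt tired}
\]
Suppose that the truth values have a least element $\bot$ and a greatest element $\top$. We
first ask whether the ordering could raise {\tt tired} in order to lower {\tt works}. Consider
the doubled program:
\[
\begin{array}{lll}
 {\tt works}^0 & \leftarrow & \nt{\tt tired}^0,\ \nt{\tt tired}^1\\
 {\tt works}^1 & \leftarrow & \nt{\tt tired}^0,\ \nt{\tt tired}^1
\end{array}
\]
Its minimum model is unique, so it treats the two copies alike, and it must consist of two
copies of the original minimum model. But ${\tt tired}^0$ can now be lowered to $\bot$ at no
cost, because ${\tt tired}^1$ keeps both bodies down. Hence {\tt tired} had the value $\bot$
already, and {\tt works} has the value $\nt\bot$. The same device will show, for every
program, that each atom receives the least upper bound of the values of its clause bodies.

Next, exchange the values of {\tt works} and {\tt tired}. If $\nt\bot=\top$ and
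$\nt\top=\bot$, the result is again a model, and an ordering that ignores names cannot prefer
either model to the other. More generally, negation cannot exchange two distinct values that
occur in minimum models. On the other hand, any order-reversing negation satisfies
\[
 \bot \leq \nt\top \leq \nt\nt\bot \leq \cdots \leq \nt\nt\top \leq \nt\bot \leq \top .
\]
So negation has to keep moving inwards along this chain, unless the two sides meet. Continuing
through the countable ordinals produces the values $F_\alpha$ and $T_\alpha$. A last use of the
exchange argument shows that only one value is used between the two sides.

\section{Minimum Model Semantics}\label{definitions}

\begin{definition}
Let $A$ be a countable (possibly finite) set of atoms. A {\em clause} over $A$ has the form
$p\leftarrow l_1,\ldots,l_n$, where $n\geq 0$, $p\in A$, and each $l_i$ is $q$ or $\nt q$ for
some $q\in A$. A {\em program} with {\em base} $A$ is a set of clauses over $A$.
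\end{definition}

Every program is countable. An atom of the base need not occur in any clause. The empty body
plays the role of {\tt true} in~\cite{RW05}, and clauses with body {\tt false} are omitted.

\begin{definition}
A {\em logic} consists of a set $W$ of truth values and, for every sequence of $n\geq 0$ signs
(positive or negative), an $(n+1)$-ary relation on $W$. An {\em interpretation} is a function
$I:A\rightarrow W$. It {\em satisfies} a clause if the values of the atoms of the clause, head
first, stand in the relation given by the signs of the body. It is a {\em model} of a program
if it satisfies all its clauses.
\end{definition}

This covers every choice of truth tables and designated values. If $f:A'\rightarrow A$ is any
function and $Q$ is a program with base $A'$, let $f(Q)$ be the result of replacing each atom
by its image. In every logic:
\begin{equation}\label{subst}
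 I\circ f \mbox{ is a model of } Q \quad\mbox{iff}\quad I \mbox{ is a model of } f(Q).
\end{equation}

\begin{definition}
An {\em ordered logic} is given by a meet-semilattice $(W,\leq,\wedge)$ with a greatest element
$\top$, and a function $\nt:W\rightarrow W$ such that $x\leq y$ implies $\nt y\leq\nt x$. We
put $I(\nt q)=\nt I(q)$ and $I(l_1,\ldots,l_n)=I(l_1)\wedge\cdots\wedge I(l_n)$, the empty meet
being $\top$. A clause $p\leftarrow B$ is satisfied if $I(p)\geq I(B)$.
\end{definition}

All Boolean, Heyting and De Morgan algebras are ordered logics. We do not assume that $W$ is
linear or distributive, or that it has joins. Between interpretations, $\leq$ denotes the
pointwise order.

\begin{definition}
An {\em ordering} for a logic assigns a partial order $\preceq$ on $W^A$ to every base $A$. It
is {\em impartial} if it satisfies:
\begin{description}
\item[{\rm (O1)}] If $I\preceq J$ in $W^A$ and $f:A'\rightarrow A$ is a bijection, then
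      $I\circ f\preceq J\circ f$.
\item[{\rm (O2)}] If $I\preceq J$ in $W^A$ and $K$ is an interpretation of a base disjoint from
      $A$, then $I\cup K\preceq J\cup K$.
\end{description}
For an ordered logic we also consider:
\begin{description}
\item[{\rm (O3)}] If $I\leq J$, then $I\preceq J$.
\end{description}
\end{definition}

\begin{definition}
A {\em minimum model semantics} is a logic together with an ordering under which every program
$P$ has a least model, denoted by $N_P$. It is {\em impartial} if the ordering is impartial. It
is {\em ordered} if the logic is ordered and the ordering satisfies {\rm (O1)}, {\rm (O2)} and
{\rm (O3)}. A truth value is {\em attained} if it equals $N_P(p)$ for some $P$ and $p$.
\end{definition}

The logic with a single value gives an ordered semantics. To exclude such degenerate cases we
need only consider programs whose meaning is not in dispute. A program is {\em recursion-free}
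if its atoms can be assigned ordinals so that the head of each clause has a greater ordinal
than every atom in its body. By recursion on these ordinals, an atom {\em succeeds} if it has a
clause whose positive atoms all succeed and whose negated atoms all fail; otherwise it
{\em fails}. Such a program is locally stratified, and this assignment is its well-founded
model~\cite{vGRS91}.

\begin{definition}
A minimum model semantics is {\em faithful} if there is a set $W^+\subseteq W$ such that, in
every recursion-free program $P$, an atom $p$ succeeds iff $N_P(p)\in W^+$.
\end{definition}

We now recall the infinite-valued semantics. Its truth values form the complete chain $V$:
\[
 F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0 \qquad (\alpha<\omega_1).
\]
Negation is given by $\nt F_\alpha=T_{\alpha+1}$, $\nt T_\alpha=F_{\alpha+1}$ and $\nt 0=0$.
The values $F_\alpha$ and $T_\alpha$ have {\em order} $\alpha$, and $0$ has order $+\infty$. For
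$I\neq J$, let $\alpha$ be the least ordinal such that $I^{-1}(F_\alpha)\neq J^{-1}(F_\alpha)$
or $I^{-1}(T_\alpha)\neq J^{-1}(T_\alpha)$. Then $I\sqsubset_\infty J$ means that
$I^{-1}(F_\alpha)\supseteq J^{-1}(F_\alpha)$ and $I^{-1}(T_\alpha)\subseteq J^{-1}(T_\alpha)$.

We use the following facts from~\cite[Lemmas 4.13 and 6.9, Theorems 7.4 and 7.6]{RW05}; see
also~\cite[Section 2]{ER15} for the setting of countable propositional programs.

\begin{theorem}[Rondogiannis and Wadge]\label{rw}
The partial order $\sqsubseteq_\infty$ extends the pointwise order. Every program $P$ has a
least model $M_P$ under $\sqsubseteq_\infty$. The orders of the nonzero values of $M_P$ are
exactly the ordinals below some countable ordinal. An atom $p$ is true, false or undefined in
the well-founded model of $P$ according as $M_P(p)>0$, $M_P(p)<0$ or $M_P(p)=0$.
\end{theorem}

Conditions (O1) and (O2) are immediate for $\sqsubseteq_\infty$. The infinite-valued semantics
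is therefore a faithful ordered semantics, and what we prove about ordered semantics applies to
it as well.

\section{Properties of Minimum Models}\label{properties}

The first two lemmas hold for every impartial semantics. An {\em involution} of $A$ is a
permutation that is its own inverse.

\begin{lemma}\label{symmetry}
In an impartial semantics:
\begin{enumerate}
\item $N_{f(Q)}\circ f=N_Q$ for every program $Q$ and every bijection $f$ defined on its base.
\item If $\sigma$ is an involution of the base of $P$ and $N_P\circ\sigma$ is a model of $P$,
      then $N_P\circ\sigma=N_P$.
\item If $P$ is the union of countably many programs $P_i$ with pairwise disjoint bases, then
      $N_P=\bigcup_i N_{P_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (O1) and (\ref{subst}), composition with $f$ is an order isomorphism from the models of
$f(Q)$ to the models of $Q$. This gives the first statement. For the second, we have
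$N_P\preceq N_P\circ\sigma$, and composing both sides with $\sigma$ gives the reverse
inequality. For the third, the restriction of $N_P$ to the base of $P_i$ is a model of $P_i$.
Replace it by $N_{P_i}$. The result is a model of $P$, and it is $\preceq N_P$ by (O2). Hence it
equals $N_P$.
\end{proof}

Given a base $A$, take two copies $p^0,p^1$ of each atom $p$. The atoms $p^i$ form
{\em layer $i$}, and $l^i$ denotes the copy of a literal $l$ in that layer. Let $\pi(p^i)=p$.

\begin{lemma}\label{doubling}
In an impartial semantics, let $Q$ be a program over the two layers that is invariant under
exchanging them. If $\pi(Q)$ has the same models as $P$, then $N_Q=N_P\circ\pi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{symmetry}(1), $N_Q=I\circ\pi$ for some $I$. By (\ref{subst}), $I$ is a model of
$P$, so $N_P\preceq I$. Applying (O1) and (O2) to one layer at a time, we obtain
$N_P\circ\pi\preceq I\circ\pi=N_Q$. By (\ref{subst}) again, $N_P\circ\pi$ is a model of $Q$, and
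so it equals $N_Q$.
\end{proof}

For the rest of this section and the next, we fix an ordered semantics with truth values $W$.
We first show that adding clauses for new atoms does not change the values of the old ones.

\begin{lemma}\label{relevance}
Let $A'$ be a subset of the base of $P$ such that every clause with head in $A'$ has all its
atoms in $A'$. Let $P'$ consist of these clauses, with base $A'$. Then $N_{P'}$ is the
restriction of $N_P$ to $A'$.
\end{lemma}
\begin{proof}
For each clause $p\leftarrow l_1,\ldots,l_n$ of $P$ and each $i\in\{0,1\}$, let $Q$ contain:
\[
\begin{array}{ll}
 p^i\leftarrow l_1^i,\ldots,l_n^i & \mbox{if $p\in A'$,}\\[2pt]
 p^i\leftarrow l_1^0,\ldots,l_n^0,\,l_1^1,\ldots,l_n^1 & \mbox{if $p\notin A'$.}
\end{array}
\]
Repeating a literal does not change the value of a body, so $N_Q=N_P\circ\pi$ by
Lemma~\ref{doubling}. Let $J$ agree with $N_Q$, except that $J(p^0)=N_{P'}(p)$ for $p\in A'$.
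The restriction of $N_P$ to $A'$ is a model of $P'$, so $J\preceq N_Q$ by (O1) and (O2).

The interpretation $J$ satisfies the clauses of the first kind, because each layer carries a
model of $P'$. In a clause of the second kind, the head has the value $N_P(p)$, and the value of
the body is at most $J(l_1^1,\ldots,l_n^1)=N_P(l_1,\ldots,l_n)\leq N_P(p)$. Thus $J$ is a model
of $Q$, and $J=N_Q$.
\end{proof}

\begin{definition}
In an ordered logic, let $B[I,J]$ be the value of the body $B$ when its positive literals are
evaluated by $I$ and its negative literals by $J$. We say that $I$ is a {\em model of $P$
relative to $J$} if $I(p)\geq B[I,J]$ for every clause $p\leftarrow B$ of $P$. The pointwise
least such $I$, if there is one, is denoted by $\Gamma_P(J)$.
\end{definition}

If $J\leq J'$, then every model relative to $J$ is a model relative to $J'$. Hence
$\Gamma_P(J')\leq\Gamma_P(J)$ whenever both exist.

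\begin{lemma}\label{stable}
For every program $P$, $\Gamma_P(N_P)$ exists and equals $N_P$. Moreover, $N_P(p)$ is the least
upper bound in $W$ of $\{N_P(B)\mid (p\leftarrow B)\in P\}$.
\end{lemma}
\begin{proof}
Write $N=N_P$. Certainly $N$ is a model relative to $N$. Let $I'$ be any model relative to $N$.
The pointwise meet $I=I'\wedge N$ is also one, and it suffices to show that $I=N$.

For each clause of $P$, with head $p$, positive atoms $q_1,\ldots,q_m$ and negated atoms
$r_1,\ldots,r_k$, and for each $i\in\{0,1\}$, let $Q$ contain:
\[
 p^i\leftarrow q_1^i,\ldots,q_m^i,\ \nt r_1^0,\ldots,\nt r_k^0,\ \nt r_1^1,\ldots,\nt r_k^1 .
\]
By Lemma~\ref{doubling}, $N_Q=N\circ\pi$. Let $J$ be $I$ on layer $0$ and $N$ on layer $1$.
Under $J$, the negative part of the displayed body has value at most
$\nt N(r_1)\wedge\cdots\wedge\nt N(r_k)$. Since $I$ and $N$ are both models relative to $N$, it
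follows that $J$ is a model of $Q$. But $J\leq N_Q$, so (O3) gives $J=N_Q$. Thus $I=N$.

For the second statement, $N(p)$ is an upper bound of the given set. Let $w$ be another, and
change the value of $p$ in $N$ to $N(p)\wedge w$. The result is a model relative to $N$, so it
is pointwise above $N$. Hence $N(p)\leq w$.
\end{proof}

These two lemmas allow us to use attained values as constants in programs.

\begin{lemma}\label{attained}
The set $D$ of attained values has the following properties:
\begin{enumerate}
\item $D$ contains $\top$ and is closed under $\nt$. Every countable subset of $D$, including
      the empty set, has a least upper bound in $W$, and this bound belongs to $D$.
\item The value $u$ of $z$ in the minimum model of $\{z\leftarrow\nt z\}$ satisfies $\nt u=u$.
\item If $x,y\in D$ and $\nt y\leq x\leq y\leq\nt x$, then $x=y$.
\end{enumerate}
\end{lemma}
\begin{proof}
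Let $X\subseteq D$ be countable. By Lemma~\ref{symmetry}, a suitable disjoint union of programs
has, for each $w\in X$, an atom $c_w$ with value $w$. By Lemma~\ref{relevance}, these values are
unchanged when we add new atoms and clauses whose heads are new. The values of the new atoms
are then given by Lemma~\ref{stable}.

A new atom $a$ receives the value $\top$ if its only clause has an empty body, and $\nt w$ if
its only clause is $a\leftarrow\nt c_w$. It receives the least upper bound of $X$ if its clauses
are $a\leftarrow c_w$ for $w\in X$. This proves the first statement. The second is an instance
of Lemma~\ref{stable}.

For the third, take $X=\{x,y\}$ and add two atoms $a,b$ with the clauses:
\[
 a\leftarrow c_x \qquad\qquad b\leftarrow c_x \qquad\qquad a\leftarrow c_y,\nt b
\]
Then $b$ has the value $x$. The value of $a$ is the least upper bound of $x$ and
$y\wedge\nt x$, which is $y$. If we exchange the values of $a$ and $b$, the three clauses remain
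satisfied, since $x\geq x$, $y\geq x$ and $x\geq y\wedge\nt y$. No other clause mentions $a$ or
$b$. By Lemma~\ref{symmetry}(2), $x=y$.
\end{proof}

\section{Construction of the Homomorphism $h$}\label{construction}

We need two facts about the operator $\Gamma_P$. Given a closed interval $Z=[a,b]$ of a chain,
we say that two values {\em agree outside $Z$} if they are equal or both lie in $Z$. Two
interpretations agree outside $Z$ if their values do so at every atom.

\begin{lemma}\label{agree}
In an ordered logic whose values form a complete chain, $\Gamma_P(J)$ exists for every $J$. If
$\nt\circ J$ and $\nt\circ J'$ agree outside a closed interval $Z$, then so do $\Gamma_P(J)$ and
$\Gamma_P(J')$.
\end{lemma}
\begin{proof}
Let $I_0$ assign the least value to every atom, and put:
\begin{equation}\label{iterate}
 I_{n+1}(p)=\sup\{B[I_n,J]\mid (p\leftarrow B)\in P\}.
\end{equation}
By induction, the sequence is increasing and lies below every model relative to $J$. In a
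complete chain, $\min$ distributes over suprema. Since bodies are finite, it follows that
$B[\sup_n I_n,J]=\sup_n B[I_n,J]$. Hence $\sup_n I_n$ is a model relative to $J$, and it is
$\Gamma_P(J)$.

Two values $v,v'$ agree outside $[a,b]$ iff $\min(v,a)=\min(v',a)$ and $\max(v,b)=\max(v',b)$.
Both $\min(\cdot,a)$ and $\max(\cdot,b)$ commute with binary minima and nonempty suprema, so
agreement outside $Z$ is preserved by minima and suprema. It therefore holds between the
sequences (\ref{iterate}) for $J$ and for $J'$ at every step, and between their limits.
\end{proof}

Call a function $g$ from $V$ to an ordered logic {\em continuous} if it is monotone,
$g(T_0)=\top$, and $g(\sup X)$ is the least upper bound of $g(X)$ for every countable
$X\subseteq V$, including the empty set.

\begin{lemma}\label{transport}
Let $g$ be continuous, let $J$ be an interpretation in $V$, and let $K$ be an interpretation in
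the codomain of $g$ such that $\nt K(p)=g(\nt J(p))$ for all $p$. Then $\Gamma_P(K)$ exists and
equals $g\circ\Gamma_P(J)$.
\end{lemma}
\begin{proof}
Since $V$ is a chain, $g$ preserves finite meets. Thus $B[g\circ I,K]=g(B[I,J])$ for all $B$
and $I$, and so $g\circ\Gamma_P(J)$ is a model relative to $K$. Let $I'$ be any model relative
to $K$, and let $I_n$ be the sequence (\ref{iterate}). We have $g\circ I_0\leq I'$, because
$g(F_0)$ is the least value. If $g\circ I_n\leq I'$, then for every clause $p\leftarrow B$,
\[
 g(B[I_n,J])=B[g\circ I_n,K]\leq B[I',K]\leq I'(p).
\]
There are countably many clauses, so continuity gives $g\circ I_{n+1}\leq I'$. By continuity
once more, $g\circ\Gamma_P(J)\leq I'$.
\end{proof}

We return to the fixed ordered semantics. Throughout, $\lambda$ denotes a nonzero countable
limit ordinal.

\begin{definition}\label{defh}
Define values $f_\alpha,t_\alpha\in W$, for $\alpha<\omega_1$, by:
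\[
\begin{array}{lll}
 f_0=\sup\emptyset, \quad & f_{\alpha+1}=\nt t_\alpha, \quad & f_\lambda=\sup_{\beta<\lambda}f_\beta,\\[2pt]
 t_0=\top,                & t_{\alpha+1}=\nt f_\alpha,       & t_\lambda=\nt f_\lambda.
\end{array}
\]
Define $h:V\rightarrow W$ by $h(F_\alpha)=f_\alpha$, $h(T_\alpha)=t_\alpha$ and $h(0)=u$.
\end{definition}

By Lemma~\ref{attained}, all these values exist and are attained. Notice that
$t_\lambda=t_{\lambda+1}$. This is harmless, since the values $T_\lambda$ do not occur in any
$M_P$~\cite{RW05}.

We do not yet know that $u$ is the only value used between the $f_\alpha$ and the $t_\alpha$.
Let
\[
 G=\{w\in W\mid f_\alpha\leq w\leq t_\alpha \mbox{ for all } \alpha<\omega_1\}.
\]
For $w\in G$, let $h_w$ agree with $h$ except that $h_w(0)=w$.

\begin{lemma}\label{hlemma}
The set $G$ contains $u$ and is closed under $\nt$. For every $w\in G$, the function $h_w$ is
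continuous, and $\nt h_w(v)=h_{\nt w}(\nt v)$ for all $v\in V$. In particular, $h=h_u$ is
continuous and commutes with $\nt$.
\end{lemma}
\begin{proof}
Since $\nt u=u$, induction on $\alpha$ gives $f_\alpha\leq u\leq t_\alpha$. We next show, by
induction on $\alpha$, that $f_\beta\leq f_\alpha$ and $t_\alpha\leq t_\beta$ for all
$\beta<\alpha$.

{\em Case 1:} $\alpha$ is a limit ordinal. Then $f_\beta\leq f_\alpha$ by definition, and
therefore $t_\alpha=\nt f_\alpha\leq\nt f_\beta=t_{\beta+1}\leq t_\beta$.

{\em Case 2:} $\alpha=\gamma+1$. It suffices to treat $\beta=\gamma$. If $\gamma=0$, the claim
holds because $f_0$ is least and $t_0$ is greatest. If $\gamma=\delta+1$, apply $\nt$ to
$t_\gamma\leq t_\delta$ and to $f_\delta\leq f_\gamma$. If $\gamma$ is a limit, then
$t_{\gamma+1}=t_\gamma$. Moreover
$f_{\gamma+1}=\nt t_\gamma\geq\nt t_\delta=f_{\delta+1}\geq f_\delta$ for all $\delta<\gamma$,
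so $f_{\gamma+1}\geq f_\gamma$.

For $w\in G$ we now have $f_\alpha\leq f_{\alpha+1}\leq\nt w\leq t_{\alpha+1}\leq t_\alpha$, so
$\nt w\in G$. Also, $h_w$ is monotone. A countable subset of $V$ is empty, or has a greatest
element, or consists of values $F_\beta$ whose orders are cofinal in some $\lambda$. In each
case $h_w$ preserves its supremum, by Definition~\ref{defh}. The equation for negation is
immediate from the same definition.
\end{proof}

Together with Lemma~\ref{transport}, this gives for all $w\in G$ and all interpretations $J$ in
$V$:
\begin{equation}\label{commute}
 \Gamma_P(h_w\circ J)=h_{\nt w}\circ\Gamma_P(J).
\end{equation}

\begin{lemma}\label{sandwich}
If $M_P(p)\neq 0$, then $N_P(p)=h(M_P(p))$. If $M_P(p)=0$, then $N_P(p)\in G$.
\end{lemma}
\begin{proof}
Write $M$, $N$ and $\Gamma$ for $M_P$, $N_P$ and $\Gamma_P$. Lemma~\ref{stable}, applied to both
semantics, gives $\Gamma(M)=M$ and $\Gamma(N)=N$. Let $L_\alpha$ and $U_\alpha$ result from $M$
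by replacing all values in $[F_\alpha,T_\alpha]$ by $F_\alpha$ and by $T_\alpha$ respectively.
Their negations agree with $\nt\circ M$ outside $[F_{\alpha+1},T_{\alpha+1}]$. By
Lemma~\ref{agree}, $\Gamma(L_\alpha)$ and $\Gamma(U_\alpha)$ agree with $M$ outside that
interval. Hence:
\[
 \Gamma(L_\alpha)\leq U_{\alpha+1} \qquad\mbox{and}\qquad \Gamma(U_\alpha)\geq L_{\alpha+1}.
\]
Since $\Gamma$ reverses the order, (\ref{commute}) yields:
\begin{align}
 h\circ L_\alpha\leq N \quad&\Longrightarrow\quad
   N\leq\Gamma(h\circ L_\alpha)=h\circ\Gamma(L_\alpha)\leq h\circ U_{\alpha+1},\label{up}\\
 N\leq h\circ U_\alpha \quad&\Longrightarrow\quad
   N\geq\Gamma(h\circ U_\alpha)=h\circ\Gamma(U_\alpha)\geq h\circ L_{\alpha+1}.\label{down}
\end{align}

We prove by induction that $h\circ L_\alpha\leq N\leq h\circ U_\alpha$ for all $\alpha$. This
is trivial for $\alpha=0$, and (\ref{up}) and (\ref{down}) give the successor step. At a limit
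$\lambda$ we have $L_\lambda=\sup_{\beta<\lambda}L_\beta$, so $h\circ L_\lambda\leq N$ by
continuity. Then (\ref{up}) gives $N\leq h\circ U_{\lambda+1}\leq h\circ U_\lambda$.

If $M(p)\neq 0$, both bounds at $p$ equal $h(M(p))$ once $\alpha$ exceeds the order of $M(p)$.
If $M(p)=0$, the bounds at $p$ are $f_\alpha$ and $t_\alpha$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
For every ordered minimum model semantics, with truth values $W$, there is a function
$h:V\rightarrow W$ that preserves finite meets, countable suprema and negation, such that
\[
 N_P=h\circ M_P \qquad\mbox{for every program $P$.}
\]
The attained values are exactly the elements of the chain $h(V)$.
\end{theorem}
\begin{proof}
Take $h$ from Definition~\ref{defh}. By Lemma~\ref{symmetry}(3), adding a clause
$z\leftarrow\nt z$ for a new atom $z$ changes no other value in either semantics. We may thus
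assume that $P$ has an atom $z$ with $M_P(z)=0$ and $N_P(z)=u$.

Let $y$ be the least upper bound of $\{N_P(p)\mid M_P(p)=0\}$, and let $x=\nt y$. By
Lemma~\ref{attained}(1), both exist and are attained. By Lemmas~\ref{sandwich}
and~\ref{hlemma}, both belong to $G$. Since $u\leq y$, we have $x\leq u\leq y$.

By Lemma~\ref{sandwich} and the choice of $y$, we have $N_P\leq h_y\circ M_P$. Apply $\Gamma_P$
to this inequality twice, using (\ref{commute}) and Lemma~\ref{stable}. We obtain in turn:
\[
 N_P\geq h_x\circ M_P \qquad\mbox{and}\qquad N_P\leq h_{\nt x}\circ M_P .
\]
The second inequality says that $\nt x$ is an upper bound of the set that defines $y$. Thus
$\nt y=x\leq y\leq\nt x$, and Lemma~\ref{attained}(3) gives $x=y=u$. The bounds
$h_x\circ M_P\leq N_P\leq h_y\circ M_P$ now coincide, so $N_P=h\circ M_P$.

It follows that every attained value lies in $h(V)$. The converse was noted after
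Definition~\ref{defh}.
\end{proof}

\begin{example}
For the program of Section~\ref{problem}, $M_P$ assigns $0$ to all three atoms. In every ordered
semantics, therefore, {\tt p}, {\tt q} and {\tt r} receive the same value $u$, and this value is
its own negation.
\end{example}

Infinite programs are not needed to obtain the conclusion for finite ones. Call a program
{\em finite} if it has a finite base and finitely many clauses.

\begin{corollary}\label{finite}
Suppose that an ordered logic has an ordering, defined on finite bases, that satisfies
{\rm (O1)--(O3)} and gives every finite program a least model $N_P$. Then there is a monotone
function $h$, defined on $0$ and the values of finite order and commuting with $\nt$, such that
$N_P=h\circ M_P$ for every finite program $P$.
\end{corollary}
\begin{proof}
The constructions of Section~\ref{properties} produce finite programs from finite ones, provided
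that the unions in Lemma~\ref{symmetry}(3) and the subsets in Lemma~\ref{attained}(1) are
finite. Define $h$ and $G$ using finite ordinals only. In Lemma~\ref{transport}, all the values
of the sequence (\ref{iterate}) lie in the finite set consisting of $F_0$, $T_0$ and the values
$\nt J(p)$, so only finite suprema have to be preserved. By Theorem~\ref{rw}, the nonzero values
of $M_P$ have finite order. Hence Lemma~\ref{sandwich} needs only $\alpha<\omega$, and in the
proof of Theorem~\ref{main} the value $y$ is a finite supremum.
\end{proof}

\section{A Classification Theorem}\label{classify}

Two ordered semantics are {\em equivalent} if there is an order isomorphism between their
attained values that commutes with $\nt$ and carries minimum models to minimum models. The
{\em kernel} of an ordered semantics is the relation $h(v)=h(v')$ on $V$, with $h$ as in
Definition~\ref{defh}. We now determine which kernels occur.

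\begin{definition}
An equivalence relation $\equiv$ on $V$ is a {\em thin congruence} if:
\begin{enumerate}
\item its classes are convex, and $v\equiv v'$ implies $\nt v\equiv\nt v'$;
\item $T_\lambda\equiv T_{\lambda+1}$ for every countable limit ordinal $\lambda>0$;
\item every class that does not contain $0$ has at most two elements.
\end{enumerate}
\end{definition}

\begin{lemma}\label{kernel}
The kernel of an ordered semantics is a thin congruence.
\end{lemma}
\begin{proof}
The first two conditions follow from Lemma~\ref{hlemma} and Definition~\ref{defh}. Suppose that
a class not containing $0$ has at least three elements. By convexity it contains $F_\alpha$ and
$F_{\alpha+2}$, or $T_\alpha$ and $T_{\alpha+2}$, for some $\alpha$. Put
$(x,y)=(f_\alpha,t_{\alpha+1})$ in the first case and $(x,y)=(f_{\alpha+1},t_\alpha)$ in the
second. Then $x\leq u\leq y$, $\nt x=y$ and $\nt y=x$. By Lemma~\ref{attained}(3), $x=y=u$. So
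the class does contain $0$, a contradiction.
\end{proof}

\begin{lemma}\label{realize}
Every thin congruence is the kernel of an ordered semantics.
\end{lemma}
\begin{proof}
Let $W=V/\mathord{\equiv}$ with the induced order and negation, let $e:V\rightarrow W$ be the
quotient map, and let $u=e(0)$. The chain $W$ is well-ordered below $u$ and reverse well-ordered
above $u$, so it is complete.

The map $e$ is continuous. The only case to check is that $e(F_\lambda)$ is the supremum of the
$e(F_\beta)$ with $\beta<\lambda$. A smaller upper bound would be $e(F_\gamma)$ for some
$\gamma<\lambda$. The class of $F_\gamma$ would then be infinite, so it would contain $0$ and,
by convexity, $F_\lambda$. This is a contradiction.

List the nonzero elements of $V$ as $F_0,T_0,F_1,T_1,\ldots,F_\omega,T_\omega,\ldots$, and rank
each class $w\neq u$ by the position of its greatest element in this list. This well-orders
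$W\setminus\{u\}$, and we speak of {\em earlier} and {\em later} values. Two properties hold:
\begin{enumerate}
\item[(a)] The values below $u$ appear in increasing order, and those above $u$ appear in
      decreasing order.
\item[(b)] For $w\neq u$, the value $\nt w$ is either $u$ or later than $w$.
\end{enumerate}
The first is clear. For the second, suppose that $\nt w\neq u$. If the greatest element of $w$
is $F_\alpha$, then that of $\nt w$ is $T_\alpha$ or $T_{\alpha+1}$. If it is $T_\alpha$, then
that of $\nt w$ is $F_{\alpha+1}$ or $F_{\alpha+2}$.

For $I\neq J$, let $w$ be the earliest value with $I^{-1}(w)\neq J^{-1}(w)$. Put $I\prec J$ if
either $w<u$ and $I^{-1}(w)\supset J^{-1}(w)$, or $w>u$ and $I^{-1}(w)\subset J^{-1}(w)$. This
is a lexicographic combination of partial orders, and it clearly satisfies (O1) and (O2). For
(O3), let $I\leq J$ with earliest difference $w$. If $w<u$ and $J(p)=w$, then $I(p)\leq w$. By
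(a) the values below $w$ are earlier, so $I(p)=w$. Symmetrically, if $w>u$ and $I(p)=w$, then
$J(p)=w$. Hence $I\prec J$.

Given $P$, let $N=e\circ M_P$. Lemma~\ref{transport} gives $\Gamma_P(N)=N$, and in particular
$N$ is a model of $P$. Let $I\neq N$ be another model, and let $w$ be their earliest difference.
Let $Z$ consist of $u$ and the values later than $w$. By (a), $Z$ is a closed interval. At each
atom, $I$ and $N$ are equal or both lie in $Z\cup\{w\}$. By (b), their negations agree outside
$Z$. By Lemma~\ref{agree}, $\Gamma_P(I)$ agrees with $N$ outside $Z$. Moreover
$\Gamma_P(I)\leq I$, because $I$ is a model.

{\em Case 1:} $w<u$. If $I(p)=w$, then $\Gamma_P(I)(p)\leq w$. This value is outside $Z$, so
$N(p)\leq w$. Since $I$ and $N$ do not differ on earlier values, $N(p)=w$.

{\em Case 2:} $w>u$. If $N(p)=w$, then $\Gamma_P(I)(p)=w$, so $I(p)\geq w$. For the same reason
as before, $I(p)=w$.

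In both cases $N\prec I$. We thus have an ordered semantics with $N_P=e\circ M_P$. The map $e$
satisfies the equations of Definition~\ref{defh}, so $h=e$ and the kernel is $\equiv$.
\end{proof}

\begin{theorem}\label{classification}
Taking kernels is a bijection between the ordered minimum model semantics, up to equivalence,
and the thin congruences on $V$.
\end{theorem}
\begin{proof}
By Theorem~\ref{main}, two semantics with the same kernel are equivalent. Conversely, an
equivalence preserves the equations of Definition~\ref{defh}, so equivalent semantics have the
same kernel. Lemmas~\ref{kernel} and~\ref{realize} identify the kernels.
\end{proof}

Every attained value is comparable with $u$. An ordered semantics therefore has a natural
three-valued {\em collapse}, in which values above $u$ become {\em True}, values below $u$ become
{\em False}, and $u$ becomes undefined.

\begin{theorem}\label{wfs}
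In an ordered semantics, every atom that is True (False) in the collapse of $N_P$ is true
(false) in the well-founded model of $P$. Moreover, the following are equivalent:
\begin{enumerate}
\item The semantics is faithful.
\item The class of $0$ in the kernel is $\{0\}$.
\item For every program $P$, the collapse of $N_P$ is the well-founded model of $P$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $h$ is monotone, $h(v)>u$ implies $v>0$, and $h(v)<u$ implies $v<0$. Under (2) the
converses hold too. With Theorems~\ref{rw} and~\ref{main}, this proves the first assertion and
shows that (2) implies (3). Clearly (3) implies (1).

Suppose that (2) fails. The class of $0$ contains some $v\neq 0$, and hence also $\nt v$. By
convexity it contains $[F_\alpha,T_\alpha]$ for some $\alpha$. Consider the recursion-free
program $P$ with the clauses:
\[
 a_\beta\leftarrow\nt b_\beta\quad(\beta\leq\alpha),\qquad\qquad
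 b_\gamma\leftarrow\nt a_\beta\quad(\beta<\gamma\leq\alpha).
\]
Every $a_\beta$ succeeds and every $b_\beta$ fails. We have $M_P(a_\beta)=\nt M_P(b_\beta)$ by
Lemma~\ref{stable}, and so $0>M_P(b_\gamma)\geq\nt\nt M_P(b_\beta)$ for $\beta<\gamma$. The
orders of the values $M_P(b_\beta)$ are thus strictly increasing, and both $M_P(a_\alpha)$ and
$M_P(b_\alpha)$ have order at least $\alpha$. Hence $N_P(a_\alpha)=u=N_P(b_\alpha)$, and (1)
fails.
\end{proof}

\begin{theorem}\label{list}
Up to equivalence, the faithful ordered semantics are the infinite-valued semantics and one
further semantics for each of the equations
\[
 F_n=F_{n+1},\qquad T_n=T_{n+1}\qquad(n<\omega).
\]
The latter is obtained from the infinite-valued semantics by imposing that equation and those
that follow from it by repeatedly negating both sides.
\end{theorem}
\begin{proof}
By Theorems~\ref{classification} and~\ref{wfs}, we must list the thin congruences in which $0$
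is alone in its class. Their classes are singletons or pairs of neighbors. From
$T_\lambda\equiv T_{\lambda+1}$, negation gives $F_{\lambda+1}\equiv F_{\lambda+2}$,
$T_{\lambda+2}\equiv T_{\lambda+3}$, and so on. This pairs off all nonzero values of infinite
order except the $F_\lambda$, whose only neighbor $F_{\lambda+1}$ is taken. So all these
congruences coincide on the values of infinite order.

The pairs of neighbors of finite order form two sequences:
\[
\begin{array}{l}
 \{F_0,F_1\},\ \{T_1,T_2\},\ \{F_2,F_3\},\ \{T_3,T_4\},\ \ldots\\[2pt]
 \{T_0,T_1\},\ \{F_1,F_2\},\ \{T_2,T_3\},\ \{F_3,F_4\},\ \ldots
\end{array}
\]
Negation maps each pair to the next one in its sequence. The identified pairs therefore form a
final segment of each sequence. If both segments were nonempty, some class would have more than
two elements. Conversely, the pairs within one sequence are disjoint, so any final segment of
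a single sequence gives a thin congruence. A nonempty segment is determined by its first pair.
The case in which both segments are empty is the infinite-valued semantics, whose function $h$
is the identity on values of finite order.
\end{proof}

\begin{example}
Impose $T_0=T_1$. After the classes are renumbered, the truth values again form a copy of $V$,
but now $\nt F_\alpha=T_\alpha$ and $\nt T_\alpha=F_{\alpha+1}$. A step towards the middle at
every second negation is thus enough. It cannot be omitted altogether, by
Lemma~\ref{attained}(3).
\end{example}

\begin{corollary}\label{reals}
No faithful ordered semantics has as its truth values a set of real numbers with the usual
order.
\end{corollary}
\begin{proof}
By Lemma~\ref{kernel} and Theorem~\ref{wfs}, the values $f_\lambda$ would form a strictly
increasing sequence of length $\omega_1$. Choosing a rational number between each term and the
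next would give uncountably many rationals.
\end{proof}

\section{The Number of Truth Values}\label{number}

We now allow arbitrary logics. The truth values need not be ordered, and no law is assumed for
any connective. Lemmas~\ref{relevance} and~\ref{stable} are no longer available, so we use
programs that have the required symmetries built in.

For a countable ordinal $\alpha$, let $A_\alpha$ be the set of binary sequences that have
length $\beta+1$ for some $\beta<\alpha$ and contain finitely many $1$'s. This set is countable.
The {\em twin} $\bar s$ of $s\in A_\alpha$ is obtained by changing its last entry. A
{\em selection} $\tau$ is a set containing exactly one atom from each pair of twins. The program
$P_{\alpha,\tau}$ has base $A_\alpha$ and the clauses:
\[
\begin{array}{ll}
 t\leftarrow\nt s      & \mbox{whenever $s$ is a proper initial segment of $t$,}\\[2pt]
 s\leftarrow\nt\bar s  & \mbox{for every $s\in\tau$.}
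\end{array}
\]
It is recursion-free: rank the atoms by length and, within each length, put the unselected
atoms first.

A {\em branch} is a sequence $(s_\beta)_{\beta<\alpha}$ of selected atoms, where $s_\beta$ has
length $\beta+1$ and is an initial segment of the later terms. For finite $\alpha$, every
selection has a unique branch.

\begin{lemma}\label{branch}
Let $(s_\beta)_{\beta<\alpha}$ be a branch. In $P_{\alpha,\tau}$, every $s_\beta$ succeeds and
every $\bar s_\beta$ fails. If, in any logic, a model $N$ of $P_{\alpha,\tau}$ satisfies none of
the clauses $\bar s_\beta\leftarrow\nt s_\beta$, then the values $N(\bar s_\beta)$ are pairwise
distinct.
\end{lemma}
\begin{proof}
The clauses with head $\bar s_\gamma$ are exactly $\bar s_\gamma\leftarrow\nt s_\beta$ for
$\beta<\gamma$. By induction $\bar s_\gamma$ fails, and hence $s_\gamma$ succeeds. For
$\beta<\gamma$, the model $N$ satisfies $\bar s_\gamma\leftarrow\nt s_\beta$ but not
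$\bar s_\beta\leftarrow\nt s_\beta$. Satisfaction depends only on values, so
$N(\bar s_\beta)\neq N(\bar s_\gamma)$.
\end{proof}

\begin{theorem}\label{infinite}
Every faithful minimum model semantics, whatever its logic and ordering, has infinitely many
truth values. There is a faithful minimum model semantics with countably many truth values whose
ordering satisfies {\rm (O1)}.
\end{theorem}
\begin{proof}
Fix $n<\omega$. Among the minimum models of the finitely many programs $P_{n,\tau}$, choose one,
$N$, that is minimal under $\preceq$. Let $\tau$ be a selection that gives it, with branch
$(s_k)_{k<n}$. Suppose that $N$ satisfies $\bar s_k\leftarrow\nt s_k$. Let $\tau'$ result from
$\tau$ by selecting $\bar s_k$ in place of $s_k$. Then $N$ is a model of $P_{n,\tau'}$, and by
the choice of $N$ it is also the minimum model of that program. But $\bar s_k$ fails in
$P_{n,\tau}$, whereas it lies on the branch of $\tau'$ and so succeeds in $P_{n,\tau'}$. This
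contradicts faithfulness. By Lemma~\ref{branch}, there are at least $n$ truth values.

For the second statement, let $H=\mathbb{Q}_{\geq 0}\times\omega$, ordered lexicographically,
with $(q,n)+1=(q,n+1)$. Define a countable logic exactly like $V$, but with indices in $H$. Every
ordinal has the form $\omega\cdot\beta+n$, and every countable ordinal embeds in
$\mathbb{Q}_{\geq 0}$ with $0$ sent to $0$. So for each countable $\delta$ we can choose an
order embedding $e_\delta:\delta+\omega\rightarrow H$ that preserves the least element and
successors.

Call an interpretation $M$ in $V$ {\em initial} if the orders of its nonzero values are exactly
the ordinals below some $\delta$. In that case let $M^*$ result from applying $e_\delta$ to the
indices. Then $M$ and $M^*$ satisfy the same clauses. Also $M^*$ determines $M$, because
$\delta$ is the order type of the indices that occur in $M^*$. Put $M_1^*\preceq M_2^*$ iff
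$M_1\sqsubseteq_\infty M_2$. Place all remaining interpretations above these, incomparable with
each other. This ordering satisfies (O1). By Theorem~\ref{rw}, $M_P$ is initial, $M_P^*$ is the
least model of $P$, and the semantics is faithful.
\end{proof}

In this countable semantics the value of an atom depends on the ordinal $\delta$ of the whole
program, including parts that are unrelated to the atom. We finish by showing that no impartial
semantics can be both countable and faithful. The following lemma takes the place of
Lemma~\ref{relevance}.

We use standard facts about subsets of $\omega_1$~\cite[Chapter 8]{Jech}. A {\em club} is a
closed unbounded set, and a set is {\em stationary} if it meets every club. Countable
intersections of clubs are clubs. If $C_\gamma$ is a club for each $\gamma<\omega_1$, then so is
the set of nonzero limit ordinals $\alpha$ that belong to $C_\gamma$ for all $\gamma<\alpha$. A
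stationary set meets every club in an unbounded set.

\begin{lemma}\label{coherence}
Consider an impartial semantics with countably many truth values. Let
$(P_\alpha)_{\alpha<\omega_1}$ be an increasing sequence of programs, with increasing bases
$A_\alpha$ such that $A_\lambda=\bigcup_{\beta<\lambda}A_\beta$ at limits. Then there is a club
$E$ such that $N_{P_\beta}$ extends $N_{P_\alpha}$ for all $\alpha<\beta$ in $E$.
\end{lemma}
\begin{proof}
Write $N_\alpha$ for $N_{P_\alpha}$. For an atom $p$ and a value $w$, let
\[
 S_{p,w}=\{\alpha<\omega_1\mid p\in A_\alpha \mbox{ and } N_\alpha(p)=w\}.
\]
For each $\gamma$, choose a club $C_\gamma$ that is disjoint from all the nonstationary sets
$S_{p,w}$ with $p\in A_\gamma$. This is possible because there are countably many such sets. Let
$E$ be the club of nonzero limit ordinals $\alpha$ that belong to $C_\gamma$ for all
$\gamma<\alpha$. If $\alpha\in E$ and $p\in A_\alpha$, then $p\in A_\gamma$ for some
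$\gamma<\alpha$. Hence $S_{p,N_\alpha(p)}$ is stationary. Thus any value that an atom takes at
some stage in $E$ is taken by it at unboundedly many stages in $E$.

Consider the countable set
\[
 X=\{(N_\alpha(p),N_\beta(p))\mid \alpha<\beta \mbox{ in } E,\ p\in A_\alpha\}.
\]
It is symmetric: if $p$ has value $v$ at $\alpha$ and value $w$ at $\beta>\alpha$, then it has
value $v$ again at a later stage in $E$, so $(w,v)\in X$.

For each pair in $X$, choose $\alpha<\beta$ that witness it and take $\aleph_0$ copies of
$P_\alpha$. Let $Q$ be the disjoint union of all these copies; its base is countable. By
Lemma~\ref{symmetry}, $N_Q$ is the corresponding $N_\alpha$ on each copy. Let $J$ be, on each
copy, the restriction of the corresponding $N_\beta$. Since $P_\alpha\subseteq P_\beta$, the
interpretation $J$ is a model of $Q$.

For every atom $q$ of $Q$ the pair $(N_Q(q),J(q))$ belongs to $X$, and every pair in $X$ arises
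from exactly $\aleph_0$ atoms. As $X$ is symmetric, there is an involution $\sigma$ that, for
all $v\neq w$, exchanges the atoms having the pair $(v,w)$ with those having the pair $(w,v)$,
and fixes the other atoms. Then $J=N_Q\circ\sigma$, and Lemma~\ref{symmetry}(2) gives $J=N_Q$.
So every pair in $X$ has equal components.
\end{proof}

\begin{theorem}\label{uncountable}
Every faithful impartial minimum model semantics, whatever its logic, has uncountably many truth
values.
\end{theorem}
\begin{proof}
Let $P_\alpha=P_{\alpha,\tau}$, where $\tau$ selects the sequences that end in $0$. The
all-zero sequences $s_\beta$ form a branch. We first show that $N_{P_\alpha}$ does not satisfy
$\bar s_\beta\leftarrow\nt s_\beta$ for any $\beta<\alpha$.

Let $\sigma$ change the entry at position $\beta$ in every atom that has such an entry and has
only zeros before it. This is an involution of $A_\alpha$. It preserves twins and initial
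segments, and it preserves the last entry of every atom except $s_\beta$ and $\bar s_\beta$,
which it exchanges. Hence $\sigma(P_\alpha)$ is $P_\alpha$ with $s_\beta\leftarrow\nt\bar s_\beta$
replaced by $\bar s_\beta\leftarrow\nt s_\beta$. If $N_{P_\alpha}$ satisfied the latter clause,
then $N_{P_\alpha}\circ\sigma$ would be a model of $P_\alpha$ by (\ref{subst}). By
Lemma~\ref{symmetry}(2), $s_\beta$ and $\bar s_\beta$ would have the same value, contrary to
faithfulness.

By Lemma~\ref{branch}, the values $N_{P_\alpha}(\bar s_\beta)$ for $\beta<\alpha$ are therefore
pairwise distinct. Suppose that there are only countably many truth values. The programs
$P_\alpha$ satisfy the hypotheses of Lemma~\ref{coherence}; let $E$ be the resulting club. For
each $\beta<\omega_1$, the value $N_{P_\alpha}(\bar s_\beta)$ is the same for all $\alpha>\beta$
in $E$. These are $\aleph_1$ distinct values, a contradiction.
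\end{proof}

\section{Discussion}\label{discussion}

Among ordered semantics, whoever asks for minimum models and accepts the usual meaning of
recursion-free programs has thereby accepted the well-founded model of every program. Two
examples indicate what the hypotheses exclude.

First, fix a well-ordering of the atoms and compare classical interpretations lexicographically.
By compactness every program has a least model, and (O2) and (O3) hold. This ordering decides
between {\tt p} and {\tt q} in $\{{\tt p}\leftarrow\nt{\tt q},\ {\tt q}\leftarrow\nt{\tt p}\}$
by their names, so Theorem~\ref{main} fails without (O1).

Second, take the values $[0,1]$ with negation $1-x$ and the \L ukasiewicz conjunction
$\max(0,x+y-1)$. Prefer one interpretation of a finite base to another when the sum of the
squares of its values is smaller. Conditions (O1)--(O3) hold. The models of a finite program
form a nonempty compact convex set, so there is a least one. Here {\tt tired} has the value
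$1/2$ in the program ${\tt works}\leftarrow\nt{\tt tired}$ and the value $0$ in the empty
program, although its value in $V$ is $F_0$ in both. Thus Corollary~\ref{finite} fails if
conjunction is not required to be a meet. We do not know a classification for such logics,
although the bounds of Section~\ref{number} apply to them.

Our results determine the minimum models, but not the whole ordering. For instance, comparing the
$F_\alpha$ atoms before the $T_\alpha$ atoms at each level gives a proper extension of
$\sqsubseteq_\infty$ with the same minimum models. Also, Theorem~\ref{uncountable} concerns the
class of all countable propositional programs. Over a countable alphabet there are only
countably many finite first-order programs, and their ground instantiations use only a countable
part of $V$.

Rondogiannis and Wadge closed their paper by asking in what sense their truth values deserve to
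be called infinitesimals. Corollary~\ref{reals} supplies one answer. On a finite program one may
read $T_n$ as $2^{-n}$, $F_n$ as $-2^{-n}$, and negation as multiplication by $-1/2$. But no
choice of real numbers and of an order-reversing negation gives a faithful ordered semantics for
all countable programs. The values of such a semantics must approach the middle through a
sequence too long to fit in the real line.

\end{document}
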